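# Minimax Parameter Estimation for Unnormalized Discrete Models under an Evaluation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators based on empirical localization avoid the normalization constant of a discrete model, and for a fixed model they can be made asymptotically efficient or robust. We determine what these properties cost when the sample size $n$ is much smaller than the number $K$ of states. We consider all estimators that evaluate the unnormalized model at the data and at $T$ further, adaptively chosen states. The best Fisher efficiency that can be guaranteed is asymptotically the root $\kappa$ of $(1-\kappa)e^{\kappa}=1-T/K$, and a localized Bregman-type estimator attains it. For arbitrary finite models and contaminated data, we obtain the minimax risk in a localized Hellinger loss up to absolute constants. On $\{\pm1\}^d$, up to polynomial factors, $2^{d/3}$ samples and evaluations are necessary and sufficient for clean data, and $2^{d/2}$ for contaminated data.

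**Keywords:** Unnormalized model, Empirical localization, Fisher efficiency, Robustness, Minimax risk

## 1 Introduction

A discrete model such as a Boltzmann machine is specified by an unnormalized function $q_\theta$. Maximum likelihood estimation (MLE) needs the sum $Z_\theta$ of this function over all $K$ states, and $K$ is usually exponential in the dimension. Practical methods therefore evaluate $q_\theta$ on a small part of the space. Pseudo-likelihood [4] and contrastive divergence [5] use states near the data, and noise contrastive estimation (NCE) [6] uses random states.

Empirical localization uses the observed states alone. Takenouchi and Kanamori [2] proved that this suffices for asymptotic efficiency, and Uehara et al. [3] generalized their construction. Takenouchi [1] combined localization with deformed Bregman divergences and showed that the deformation can be tuned for efficiency or for bounded influence.

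These results fix the model and let $n\to\infty$. On a finite space, every state of positive probability is then observed, and $Z_\theta$ is no longer expensive. The regime that motivates the methods is $n\ll K$. We ask how many evaluations of the model are needed in that regime for a given efficiency or robustness.

Our contributions are the following.

- **Exact cost of efficiency.** If a fraction $\rho$ of the space may be evaluated, the minimax efficiency is the root $\kappa$ of $(1-\kappa)e^\kappa=1-\rho$ (Theorem 1). Guaranteeing the efficiency of MLE requires almost the whole space. Yet a small fraction $\rho$ already buys efficiency about $\sqrt{2\rho}$.
- **Cube-root algorithm.** The optimal estimator also works without regularity conditions (Theorem 2). It fits any exponential family of polynomial size on $\{\pm1\}^d$ in time $2^{d/3}\mathrm{poly}(d)$.
- **Sharp cost of robustness.** We find the minimax risk jointly in the sample size, the budget, $K$, the model size and the contamination rate (Theorem 3). Contamination raises the exponent from $1/3$ to $1/2$. With observed states alone, it raises the exponent from $1/2$ to $1$.

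Section 2 defines the budget and a randomized localization. Section 3 gives the estimators and their properties, and Section 4 discusses related works. Section 5 combines efficiency and robustness, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Evaluation budget and randomized localization

### 2.1 Setup

Let $\mathcal X$ have $K$ states, and write $\langle f\rangle=\sum_{x\in\mathcal X}f(x)$. A model is a family $(q_\theta)_{\theta\in\Theta}$ of nonnegative functions with $Z_\theta=\langle q_\theta\rangle>0$. Put $\bar q_\theta=q_\theta/Z_\theta$. Until Section 3.3, the data are $n\ge8$ independent draws from $p=\bar q_{\theta_0}$.

The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ is equality up to such constants. They are absolute, except that for the regular pairs of Definition 2 they may depend on $m$ and $\Lambda$.

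**Definition 1.** An *evaluation* at $x$ returns the function $\theta\mapsto q_\theta(x)$. An estimator knows $\mathcal X$ and $\Theta$, and receives the data with the evaluations at all observed states. It may evaluate further states, adaptively and with internal randomness, and it returns a point of $\Theta$. It has *budget* $T\in[0,K]$ if the expected number of further states is at most $T$ for every model and dataset. We put $\rho=T/K$.

**Example 1.** MLE has budget $K$, and the estimators of [1, 2] have budget $0$. Pseudo-likelihood on $\{\pm1\}^d$ has budget at most $nd$. The budget of NCE is at most the number of noise samples.

**Definition 2.** Let $\Theta$ be the ball of radius $2$ in $\mathbb R^m$, and let $q_\theta(x)=b(x)\exp(\theta^\top\phi(x))$. The pair $(q,\theta_0)$ is *$\Lambda$-regular* if $\|\theta_0\|\le1$, $\|\phi(x)\|\le\Lambda$ for all $x$, and the Fisher information $I=\mathrm{Cov}_p(\phi)$ satisfies $I\succeq\Lambda^{-1}\mathrm{Id}$.

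### 2.2 Localized Hellinger loss

For general models, the ordinary Hellinger distance cannot be controlled when $T=o(K)$.

**Example 2.** Let $\Theta=\{1,2\}$. Both functions equal $1$ at $x_0$ and vanish elsewhere, except that the false one takes a huge value at one random state. The data consist of copies of $x_0$. An estimator with $T=o(K)$ almost never finds the exceptional state, so it must guess.

We therefore compare $p$ with the best restriction of the model to a subset of $\mathcal X$.

**Definition 3.** For $\lambda,\nu\ge0$, let $\Delta(\lambda,\nu)=\min\{\lambda,(\sqrt\lambda-\sqrt\nu)^2\}$. The *localized Hellinger loss* is
$$
L(p,q)=\inf_{a\in\mathbb R}\langle\Delta(p,e^aq)\rangle=\inf_{a\in\mathbb R,\ \mathcal A\subset\mathcal X}\Big\langle\big(\sqrt p-\sqrt{e^aq\,1_{\mathcal A}}\big)^2\Big\rangle\le1 .
$$

A small loss means that $q/p$ is nearly constant on most of the mass of $p$. We will use the elementary relations
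$$
\Delta(\lambda,\nu)\asymp\lambda\min\{1,\log^2(\nu/\lambda)\}\asymp\lambda\Big(\frac{\nu-\lambda}{\nu+\lambda}\Big)^2, \tag{1}
$$
in which all terms are $0$ when $\lambda=0$.

For a regular pair, the log ratios between members of the model are bounded. Thus (1) makes $L(\bar q_\theta,q_{\theta'})$ comparable to the variance of $(\theta'-\theta)^\top\phi$, and
$$
L(\bar q_\theta,q_{\theta'})\asymp\|\theta-\theta'\|^2\qquad(\theta,\theta'\in\Theta). \tag{2}
$$

### 2.3 Randomized localization

Put $n'=n-n^{2/3}\ge n/2$. Draw $N\sim\mathrm{Poi}(n')$ and keep the first $N$ data points. If $N>n$, return any parameter. This event has probability at most $\exp(-n^{1/3}/2)=O(n^{-2})$ and does not affect our bounds. We may therefore treat the counts $N_x$ as independent Poisson variables with means $\lambda(x)=n'p(x)$.

Let $\mathcal B$ contain each state independently with probability $\rho$. We localize the model to
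$$
\mathcal S=\{x:N_x\ge1\}\cup\mathcal B ,
$$
which uses budget $T$. A state with mean count $\lambda$ belongs to $\mathcal S$ with probability
$$
\omega(\lambda)=1-(1-\rho)e^{-\lambda}.
$$
Given that it belongs to $\mathcal S$, its count has probabilities $P(l)$ proportional to $\rho$ for $l=0$ and to $\lambda^l/l!$ for $l\ge1$. This is an exponential family in $z=\log\lambda$, with convex generating function
$$
U(z)=\log\big(\exp(e^z)-1+\rho\big).
$$
Its variance is $v(\lambda)=U''(\log\lambda)$.

Define $\kappa\in[0,1]$ by
$$
(1-\kappa)e^\kappa=1-\rho . \tag{3}
$$
Since $\rho=\kappa^2\int_0^1te^{\kappa t}dt$, we have $\sqrt\rho\le\kappa\le\sqrt{2\rho}$, and $\kappa\sim\sqrt{2\rho}$ as $\rho\to0$.

**Lemma 1.** Let $\lambda>0$ and $0<\rho\le1$.

(a) We have $U'(\log\lambda)=\lambda/\omega$ and $\kappa\lambda\le\omega v\le\lambda$. The lower bound is attained at $\lambda=\kappa$.

(b) We have $|U'''|\le CU''$. Hence $|\log U''(z)-\log U''(z')|\le C|z-z'|$.

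(c) The variable $\zeta_x=N_x-1_{\mathcal S}(x)\lambda/\omega$ has mean $0$, variance $\omega v$, and fourth moment at most $C\{\omega v+(\omega v)^2\}$. Also $(1-\omega)(v+v^3)\le C$.

*Proof.* Differentiation gives $U'=\lambda/\omega$ and
$$
\omega v=\lambda\{1-\lambda(1-\omega)/\omega\}.
$$
By (3), the inequality $\lambda(1-\omega)/\omega\le1-\kappa$ is equivalent to
$$
(1-\kappa)(1+\lambda-\kappa)\le(1-\kappa)e^{\lambda-\kappa}.
$$
This always holds, with equality at $\lambda=\kappa$, which proves (a). The mean and variance of $\zeta_x$ follow by conditioning on $x\in\mathcal S$.

Suppose $\lambda\le1$. The mean of $P$ is at most $\lambda/(1-e^{-\lambda})<2$, so $v\ge P(3)$. Also $P(l)\le6P(3)/l!$ for $l\ge3$. Splitting the sums at $l=3$ shows that the third and fourth absolute central moments of $P$ are at most $Cv$. This gives (b) and the fourth moment bound.

Suppose $\lambda>1$. Then $\omega v\ge\lambda\{1-\lambda/(e^\lambda-1)\}\ge0.4\lambda$. We have $U=\lambda+\log\omega$, and the third derivative of $\log\omega$ in $z$ is bounded, which gives (b). Writing $\zeta_x=(N_x-\lambda)+\lambda(1-1_{\mathcal S}(x)/\omega)$ gives $\mathbb E\zeta_x^4\le C\lambda^2$.

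The last claim follows from $1-\omega\le e^{-\lambda}$ and $v\le\lambda/\omega\le1+\lambda$. ∎

## 3 Proposed estimator and statistical properties

For $T>0$ and a nonnegative function $\nu$, put
$$
\ell(\nu)=\sum_{x\in\mathcal S}\Big\{N_x\log\nu(x)-\log\big(e^{\nu(x)}-1+\rho\big)\Big\},
$$
with $0\log0=0$. The proposed estimator is
$$
(\hat a,\hat\theta)=\mathop{\rm argmax}_{a\in\mathbb R,\ \theta\in\Theta}\ \ell(e^aq_\theta). \tag{4}
$$
If there is no maximizer, any parameter is returned.

**Remark 1.** Up to a term free of $\nu$, the function $-\ell$ is the Bregman divergence generated by $U$ on $\mathcal S$, with the model in the deformed coordinate $\log\nu$ and the counts in the dual coordinate. For exponential families, (4) is a concave problem. For $\rho=1$ it gives the MLE. On rare states, where $e^\nu-1\approx\nu$, it reduces to NCE with uniform noise.

### 3.1 Efficiency of the proposed estimator

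For a regular pair, define the risk as $\mathbb E(\hat\theta-\theta_0)^\top I(\hat\theta-\theta_0)$. The risk of MLE is asymptotically $m/n$.

**Theorem 1.** Fix $m\ge1$ and $\Lambda\ge2m$. Let $n,K,T$ vary so that $n\kappa\to\infty$.

(i) Uniformly over $\Lambda$-regular pairs, the estimator (4) has risk at most $(1+o(1))\,m/(n\kappa)$.

(ii) If also $n=o(\kappa K)$, every estimator with budget $T$ has risk at least $(1-o(1))\,m/(n\kappa)$ at some $\Lambda$-regular pair.

The condition in (ii) holds whenever $n=o(K)$ and $T\ge n$. Thus $\kappa$ is the minimax efficiency. Some values are as follows.

| Efficiency $\kappa$ | 0.01 | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| Required fraction $\rho$ | 0.00005 | 0.0053 | 0.176 | 0.754 | 0.973 |

*Proof.* Part (ii) is proved in Appendix A. For (i), we ignore states with $b(x)=0$, which add a constant to $\ell$. Put $\beta=(a,\theta)$, $\beta_0=(\log(n'/Z_{\theta_0}),\theta_0)$ and $\tilde\phi=(1,\phi)$. Write $\omega_x,v_x$ for the values at $\lambda(x)$. By Lemma 1(a),
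$$
H:=\sum_x\omega_xv_x\,\tilde\phi(x)\tilde\phi(x)^\top\succeq\kappa n'\langle p\tilde\phi\tilde\phi^\top\rangle\succeq c\kappa n\,\mathrm{Id}.
$$
The $\theta$-block of $\langle p\tilde\phi\tilde\phi^\top\rangle^{-1}$ is $I^{-1}$, so
$$
(H^{-1})_{\theta\theta}\preceq(\kappa n'I)^{-1}. \tag{5}
$$
The vectors $y_x=H^{-1/2}\tilde\phi(x)$ satisfy $\|y_x\|^2\le\delta:=C/(n\kappa)\to0$ and $\sum_x\omega_xv_xy_xy_x^\top=\mathrm{Id}$.

In the coordinates $u=H^{1/2}(\beta-\beta_0)$, the gradient and negative Hessian of $\ell$ at $0$ are
$$
g=\sum_x\zeta_xy_x,\qquad \hat H=\sum_{x\in\mathcal S}v_xy_xy_x^\top .
$$
Independent centered vectors satisfy $\mathbb E\|\sum X_i\|^4\le3(\sum\mathbb E\|X_i\|^2)^2+\sum\mathbb E\|X_i\|^4$. With Lemma 1(c), this gives
$$
\mathbb Egg^\top=\mathrm{Id},\qquad\mathbb E\|g\|^4\le C,\qquad\mathbb E\|\hat H-\mathrm{Id}\|^4\le C\delta^2 .
$$
Hence, outside an event of probability $C\delta^{3/2}$, we have $\|g\|\le\delta^{-3/8}$ and $\|\hat H-\mathrm{Id}\|\le\delta^{1/8}$. The loss is bounded, so the exceptional event adds $o(\delta)$ to the risk.

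On the ball $\|u\|\le4\delta^{-3/8}$ we have $|u^\top y_x|\le4\delta^{1/8}$, and the corresponding parameters lie in $\Theta$. By Lemma 1(b), the negative Hessian is $\mathrm{Id}+O(\delta^{1/8})$ throughout this ball. So $\ell$ is smaller on its boundary than at $0$. By concavity, the maximizer lies inside the ball, and it equals $g+O(\delta^{1/8}\|g\|)$.

Let $Q$ be the linear map $u\mapsto I^{1/2}(\theta-\theta_0)$. By (5), $QQ^\top\preceq\mathrm{Id}/(\kappa n')$. The risk is therefore at most $\operatorname{tr}(QQ^\top)+o(\delta)\le m/(\kappa n')+o(\delta)$. ∎

### 3.2 Models without regularity conditions

The factor $1/\kappa$ also controls the error when the Fisher information is singular or the features are very large.

**Theorem 2.** Let $\mathcal V$ be a set of functions $e^aq_\theta$ that contains $\lambda=n'p$, and let $M\ge1$. Suppose there is a fixed set $\mathcal N$ of at most $e^M$ functions such that each $\nu\in\mathcal V$ satisfies $\nu_-\le\nu\le e^{1/n}\nu_-$ for some $\nu_-\in\mathcal N$. If $\hat\nu=e^{\hat a}q_{\hat\theta}$ maximizes $\ell$ over $\mathcal V$ to within $1$, then
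$$
\mathbb E\,L(p,q_{\hat\theta})\le\frac{CM}{n\kappa}\le\frac{CM}{n}\sqrt{\frac KT}.
$$

*Proof.* We first show that, for every fixed $\nu$,
$$
\mathbb E\exp\{(\ell(\nu)-\ell(\lambda))/2\}\le\exp\{-c\kappa\langle\Delta(\lambda,\nu)\rangle\}. \tag{6}
$$
The expectation factorizes over states. A state with $\lambda=0$ contributes at most $1$, and the case $\nu=0$ follows by continuity. Otherwise put $z=\log\lambda$ and $z'=\log\nu$. The factor is $1-\omega+\omega e^{-J}$, where
$$
J=\tfrac12U(z)+\tfrac12U(z')-U\big(\tfrac{z+z'}2\big).
$$
The quantity $J$ increases as $z'$ moves away from $z$, so Lemma 1(b) gives $J\ge cv\min\{1,(z-z')^2\}$. By Lemma 1(a) and (1), $\omega J\ge y:=c\kappa\Delta(\lambda,\nu)$, where we take $c\le1$ so that $y\le\lambda$.

If $y\le1$, then $y/\omega\le2$, and the factor is at most $1-\omega(1-e^{-y/\omega})\le e^{-y/4}$. If $y>1$, it is at most $e^{-\lambda}+e^{-y}\le2e^{-y}\le e^{-y/4}$. This proves (6).

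By (6) and Jensen's inequality,
$$
\mathbb E\max_{\nu\in\mathcal N}\big\{(\ell(\nu)-\ell(\lambda))/2+c\kappa\langle\Delta(\lambda,\nu)\rangle\big\}\le M .
$$
The element $\hat\nu_-$ associated with $\hat\nu$ satisfies $\ell(\hat\nu_-)\ge\ell(\hat\nu)-N/n\ge\ell(\lambda)-1-N/n$. Hence $\mathbb E\langle\Delta(\lambda,\hat\nu_-)\rangle\le CM/\kappa$. Finally, (1) gives
$$
n'L(p,q_{\hat\theta})\le\langle\Delta(\lambda,\hat\nu)\rangle\le C\langle\Delta(\lambda,\hat\nu_-)\rangle+C/n. \qquad∎
$$

**Corollary 1.** Let $q_\theta=\exp(\theta^\top\phi)$ on $\{\pm1\}^d$, with $\Theta=[-B,B]^m$ and $\|\phi(x)\|_\infty\le B$. Suppose that $m$, $B$, $1/\delta$ and the cost of computing $\phi(x)$ are polynomial in $d$. Then expected loss $\mathbb EL\le\delta$ is attained with $2^{d/3}\mathrm{poly}(d)$ samples and expected arithmetic operations.

*Proof.* Restrict $a$ to $|a|\le\log n+d+mB^2$, a range that contains the true value. Round $\theta$ to a grid of mesh $1/(4nmB)$. Round $a$ down, by between $1/(4n)$ and $1/(2n)$, to a grid of mesh $1/(4n)$. This verifies the assumption of Theorem 2 with $M=\mathrm{poly}(d)$. Take $n=T\asymp(M/\delta)^{2/3}2^{d/3}$.

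The concave function $\ell$ has range at most $\exp(\mathrm{poly}(d))$ on this box. The ellipsoid method maximizes it to within $1$ using $\mathrm{poly}(d)$ values and gradients, each of which costs $|\mathcal S|\,\mathrm{poly}(d)$. ∎

The corollary covers fully connected Boltzmann machines of any fixed order, with no mixing assumption.

### 3.3 Robust estimation

Let $\Theta$ have $\lfloor e^M\rfloor$ points, with repetitions allowed among the $q_\theta$. Consider all pairs $(q,\theta_0)$ with $|\log Z_{\theta_0}|\le e^M$. The data are now independent draws from
$$
p_\varepsilon=(1-\varepsilon)p+\varepsilon p_{\rm out},
$$
where $p_{\rm out}$ is an arbitrary distribution. Let $R$ be the infimum, over estimators with budget $T$, of the supremum of $\mathbb EL(p,q_{\hat\theta})$ over $q$, $\theta_0$ and $p_{\rm out}$.

**Theorem 3.** For all $n\ge8$, $\log n\le M\le K$, $0\le T\le K$ and $0\le\varepsilon\le1/2$,
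$$
R\asymp\min\left\{1,\ \varepsilon+\sqrt{\frac{K}{\max(T,M)}\cdot\frac Mn\cdot\Big(\frac Mn+\frac{\varepsilon}{\log(e+n\varepsilon/M)}\Big)}\right\}. \tag{7}
$$
The upper bound is attained without knowledge of $\varepsilon$. It remains valid for every data distribution $p_\varepsilon$ with $\langle(\sqrt{p_\varepsilon}-\sqrt p)^2\rangle\le2\varepsilon$.

For example, take $K=2^d$, $d\le M\le\mathrm{poly}(d)$, and a small fixed target risk. Up to polynomial factors, the least sufficient value of $n+T$ is as follows.

| | Clean data | Small fixed $\varepsilon>0$ |
|---|---|---|
| Observed states only ($T=0$) | $2^{d/2}$ | $2^{d}$ |
| Arbitrary evaluations | $2^{d/3}$ | $2^{d/2}$ |

The upper right entry is more precisely $K/\log K$. So in the worst case, robust estimation from observed states saves only a logarithmic factor over summing the model.

The robust estimator compares candidates in pairs. Put
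$$
k=1+\tfrac16\log(1+n\varepsilon/M),\qquad A=M+n\varepsilon/k,\qquad\bar\rho=\max(T,M)/K,
$$
$$
\tau=\min\{1,\sqrt{A\bar\rho/M}\},\qquad\Gamma(\varepsilon)=n\varepsilon+\sqrt{AM/\bar\rho}.
$$
The right side of (7) is of order $\min\{1,\Gamma(\varepsilon)/n\}$.

With $L_l$ the Laguerre polynomial of degree $l$, define the weights
$$
w_u(l)=\begin{cases}1-(1-u)^l,&0<u\le1,\\ 1-2^{-l}L_l(2u),&u>1.\end{cases}
$$
In both cases $w_u(0)=0$.

For nonnegative functions $\mu,\nu$ and a state $x$, put $s=\mu(x)+\nu(x)$, $f=(\nu(x)-\mu(x))/s$ and $u=\min\{k,1/s\}$, with $f=0$ if $s=0$. Define
$$
t_x=\begin{cases}\dfrac f{us}\Big\{N_xw_u(N_x-1)-\dfrac s2w_u(N_x)\Big\},&s>\tau,\\[2mm] f\Big\{N_x-\dfrac s{2\rho}1_{\mathcal B}(x)\Big\},&s\le\tau,\ T\ge M,\\[2mm]0,&s\le\tau,\ T<M,\end{cases}
$$
where the first expression is $0$ when $N_x=0$. The first case uses repeated observations, and the second uses the random states.

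Let $\Psi_\varepsilon(\mu,\nu)=\sum_xt_x$. This statistic is antisymmetric in $\mu,\nu$, and only states in $\mathcal S$ contribute to it.

**Lemma 2.** Let the $N_x$ be independent Poisson variables with means $\lambda(x)$, and suppose $\langle(\sqrt\lambda-\sqrt\mu)^2\rangle\le4n\varepsilon+1$. There is an absolute constant $C_1$ such that, for each $\nu$, with probability at least $1-e^{-6M}$,
$$
\Psi_\varepsilon(\mu,\nu)\le C_1\Gamma(\varepsilon)-c\langle\Delta(\mu,\nu)\rangle .
$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* The lower bound is proved in Appendix C. For the upper bound, use the candidates
$$
\mathcal V=\{e^{j/n}n'q_\theta:\ \theta\in\Theta,\ j\in\mathbb Z,\ |j|\le ne^M+1\},
$$
of which there are at most $e^{4M}$. For $\varepsilon_i=2^i/n$ with $0\le i\le\lceil\log_2n\rceil$, put
$$
\mathcal C_i=\Big\{\nu\in\mathcal V:\max_{\nu'\in\mathcal V}\Psi_{\varepsilon_i}(\nu,\nu')\le C_1\Gamma(\varepsilon_i)\Big\}.
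$$
Take the smallest level $j$ for which $\bigcap_{i\ge j}\mathcal C_i$ is nonempty, choose $\hat\nu$ in this intersection, and return its parameter $\hat\theta$. If there is no such level, return any parameter.

Some $\mu\in\mathcal V$ equals $e^an'p$ with $|a|\le1/n$. Contamination at rate $\varepsilon$ implies $\langle(\sqrt{p_\varepsilon}-\sqrt p)^2\rangle\le2\varepsilon$. Thus $\mu$ and $\lambda=n'p_\varepsilon$ satisfy the assumption of Lemma 2 at every level $\varepsilon_i\ge\varepsilon$. Let $i_*$ be the first such level.

With probability at least $1-e^{-M}$, Lemma 2 holds for all $\nu\in\mathcal V$ and all $i\ge i_*$. Then $\mu\in\bigcap_{i\ge i_*}\mathcal C_i$, so $\hat\nu\in\mathcal C_{i_*}$. By antisymmetry,
$$
-C_1\Gamma(\varepsilon_{i_*})\le\Psi_{\varepsilon_{i_*}}(\mu,\hat\nu)\le C_1\Gamma(\varepsilon_{i_*})-c\langle\Delta(\mu,\hat\nu)\rangle .
$$
We have $\langle\Delta(\mu,\hat\nu)\rangle\ge cnL(p,q_{\hat\theta})$. Also $\Gamma(\varepsilon_{i_*})\le C\Gamma(\varepsilon)$, because $n\varepsilon\le n\varepsilon_{i_*}\le2n\varepsilon+1$. Hence
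$$
L(p,q_{\hat\theta})\le C\Gamma(\varepsilon)/n\quad\text{with probability at least }1-e^{-M}-O(n^{-2}). \tag{8}
$$
Since $L\le1$ and $e^{-M}\le1/n\le\Gamma(\varepsilon)/n$, the upper bound follows. ∎

## 4 Related works

### 4.1 Relation with empirical localization

The discrete estimators of [1, 2, 3] have budget $0$, and hence every larger budget. Applying Theorem 1(ii) with arbitrarily small fixed $\rho$ shows that their worst-case efficiency tends to zero when $n\to\infty$ and $n=o(K)$. No choice of divergence or deformation avoids this. There is no conflict with their efficiency theorems, which concern a fixed model.

### 4.2 Relation with noise contrastive estimation

Treating the scale as a parameter goes back to NCE [6] and the Poisson transform [7]. Conditioning on which cells are detected is classical in population size estimation [8]. The estimator (4) combines these devices.

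Efficiency losses have been quantified for particular methods, including NCE [9, 10] and score matching [11]. Shah, Shah and Wornell [12] ask, for a structured class of exponential families, whether one estimator can be both computationally and statistically efficient. Theorem 1 answers the corresponding question for models accessed by evaluation, over all adaptive methods.

### 4.3 Relation with sum estimation

The closest earlier results concern estimation of a single sum from proportional and uniform samples. Motwani, Panigrahy and Xu [13] found the exponents $1/2$ and $1/3$ for that problem. Beretta and Tětek [14] obtained the optimal dependence on accuracy, and [15] studies instance optimality. The idea of treating heavy states by repetitions and light states by uniform samples comes from this literature.

Parameter estimation does not follow by estimating each $Z_\theta$. The data are proportional samples only for the unknown $\theta_0$, and Example 2 shows that the other sums may be inaccessible. Eden et al. [16] treat sampling distributions with pointwise multiplicative errors, a condition that excludes arbitrary outliers. To our knowledge, the curve (3) and the rate (7) have not appeared before.

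### 4.4 Relation with robust tests and unseen species

Our pairwise comparison follows the Le Cam–Birgé method, in a form close to that of Baraud [17]. The adaptation to $\varepsilon$ follows Lepski [18]. The logarithmic gain in (7) has the same source as the gain in estimating unseen species. Our weights are related to the smoothing in [19], and Appendix C uses moment matching as in [20].

## 5 Extension for simultaneous efficiency and robustness

A single estimator can have both guarantees.

**Corollary 2.** Consider regular pairs with $|\log Z_{\theta_0}|\le n$. Put $M=(m+2)\log(5n)$, and suppose $T\ge M$ and $n\kappa\to\infty$. There is an estimator with budget $T$ whose risk, as defined in Section 3.1, is at most $(1+o(1))m/(n\kappa)$ for clean data. For every $\varepsilon$, its risk under contamination is at most a constant times the right side of (7).

*Proof.* Let $\hat\theta$ be the estimator (4). Let $\tilde\theta$ be the estimator of Theorem 3 on a $1/n$-net of $\Theta$, using the same set $\mathcal B$. The net has at most $e^M$ points. Replacing $\theta_0$ by its nearest net point amounts to replacing $\varepsilon$ by $2\varepsilon+1/n$ in the Hellinger condition of Theorem 3.

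For clean data, (2) and (8) give $\|\tilde\theta-\theta_0\|^2\le r_n^2:=CM/(n\kappa)$ with probability $1-O(n^{-2})$. Return $\hat\theta$ if $\|\hat\theta-\tilde\theta\|\le C_2r_n$, and $\tilde\theta$ otherwise. The matrix $I$ has bounded condition number, so for large $C_2$ a switch can only reduce the loss on this event. The first claim now follows from Theorem 1(i).

The output is always within $C_2r_n$ of $\tilde\theta$, and $r_n^2\le C\Gamma(\varepsilon)/n$. The second claim follows from (2), (8) and the boundedness of $\Theta$. ∎

## 6 Conclusions

We determined how much of a discrete sample space must be evaluated for efficient or robust estimation. The cost of efficiency is given asymptotically by (3), and the cost of robustness is given up to constants by (7).

The lower bounds are worst-case statements about access by evaluation. They do not exclude faster methods that exploit the structure of a particular model. The estimator of Theorem 3 is optimal in samples and evaluations, but its running time is polynomial in $|\Theta|$. A robust counterpart of Corollary 1 remains open.

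## Appendix A: Proof of Theorem 1(ii)

**A random model.** Fix $\eta\in(0,1/2)$, and put
$$
r=(n\kappa)^{-1/4}\to0,\qquad\alpha=\frac{(1+\eta)n}{2m\kappa K}\to0 .
$$
Draw the coordinates of $\theta$ independently from a smooth density on $[-r,r]$ that vanishes at the endpoints and has Fisher information $O(r^{-2})=o(n\kappa)$.

A *type* is one of the $2m$ signed coordinate vectors $t=\pm e_j$. Put
$$
\lambda_t=\kappa e^{\theta^\top t},\qquad\alpha_t=\alpha\,\omega(\kappa)/\omega(\lambda_t).
$$
Since $d\log\omega/d\log\lambda=\lambda(1-\omega)/\omega\in[0,1]$, we have $\alpha_t=\alpha(1+O(r))$.

Given $\theta$, each state independently receives type $t$ with probability $\alpha_t$, and is null otherwise. A state of type $t$ has $b=\kappa$ and $\phi=t$. A null state has $b=0$ and $\phi=0$. Draw independent counts $N_x\sim\mathrm{Poi}(q_\theta(x))$.

If the total count is at least $n$, give the estimator $n$ of these points in random order. Conditionally on the model, this is an independent sample from $\bar q_\theta$. Otherwise put $\hat\theta=0$.

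Each type has expected size $(1+o(1))\alpha K\ge cn$, and $Z_\theta$ has expectation $(1+\eta+o(1))n$. By Chernoff's bound, outside an event of probability $O(e^{-c_\eta n})$, the total count is at least $n$ and $I\succeq(1-\eta)\mathrm{Id}/m$. In particular, the pair is regular. The worst-case risk is therefore at least
$$
\frac{1-\eta}m\sum_{j=1}^m\mathbb E(\hat\theta_j-\theta_j)^2-O(e^{-c_\eta n}). \tag{9}
$$

**Information in the transcript.** Reveal all counts, and the types of all states with positive count. These are $K$ independent observations. Let $J_1$ be the Fisher information about $\theta_j$ in each.

Given these observations, the types of the states with zero count are independent and identically distributed. Let $J_2$ be the information in one such type. The scores of successive evaluations are martingale differences, and their expected number is at most $T$. The information in the whole transcript is therefore at most $K(J_1+\rho J_2)$.

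The outcome "type $t$, count $l$" has score
$$
\partial_j\log(\alpha_te^{-\lambda_t}\lambda_t^l)=t_j\{l-\lambda_t/\omega(\lambda_t)\}.
$$
The probability of a zero count is $1-O(\alpha)$, with derivative $O(\alpha\kappa)$. The probability of a null state is $1-O(\alpha)$, with derivative $O(\alpha)$. The information $J_2$ is the conditional variance of the joint score given a zero count, so it is at most the conditional second moment. Hence
$$
J_1=\sum_{t=\pm e_j}\alpha_t\sum_{l\ge1}\frac{e^{-\lambda_t}\lambda_t^l}{l!}\Big(l-\frac{\lambda_t}{\omega(\lambda_t)}\Big)^2+O(\alpha^2\kappa^2),
$$
$$
J_2\le(1+O(\alpha))\sum_{t=\pm e_j}\alpha_te^{-\lambda_t}\Big(\frac{\lambda_t}{\omega(\lambda_t)}\Big)^2+O(\alpha^2).
$$
Using $\rho\le\kappa^2$ and Lemma 1(a), (b), we obtain
$$
J_1+\rho J_2\le(1+O(\alpha))\sum_{t=\pm e_j}\alpha_t\omega(\lambda_t)v(\lambda_t)+O(\alpha^2\kappa^2)=(2+o(1))\alpha\kappa^2 .
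$$
Thus the information is at most $(1+\eta+o(1))n\kappa/m$, uniformly in $\theta$.

The van Trees inequality [21] states that the Bayes mean squared error is at least the reciprocal of the sum of the average Fisher information and the information of the prior. Applied to $\theta_j$, conditionally on the other coordinates, it gives
$$
\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac m{(1+\eta+o(1))n\kappa}.
$$
Substitute this in (9) and let $\eta\to0$. ∎

## Appendix B: Proof of Lemma 2

**The weights.** We use two classical facts [22], where $J_0$ is the Bessel function and $y,z\ge0$:
$$
\sum_{l\ge0}\frac{z^l}{l!}L_l(y)=e^zJ_0(2\sqrt{yz}),\qquad|L_l(y)|\le e^{y/2}.
$$
The mean of $w_u$ under $\mathrm{Poi}(\lambda)$ is thus $1-e^{-u\lambda}$ for $u\le1$, and $1-e^{-\lambda/2}J_0(2\sqrt{u\lambda})$ for $u>1$. We have $J_0(y)=1-y^2/4+O(y^4)$ near $0$, and $\sup_{y\ge y_0}|J_0(y)|<1$ for every $y_0>0$. In both cases, therefore,
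$$
\mathbb Ew_u(N_x)\asymp\min\{1,u\lambda\}. \tag{10}
$$
Also $0\le w_u(1)\le2u$, and $|1-w_u(l)|\le2^{-l}e^u$ for $u\ge1$.

Put $D=1+1/(k\tau)$ and $\gamma=c_0\min\{\tau e^{-3k},\bar\rho/\tau\}$, where $c_0$ is a small absolute constant. Fix a state, omit $x$ from the notation, and put $h=(\sqrt\lambda-\sqrt\mu)^2$. We prove that, in the first two cases of the definition of $t_x$,
$$
\log\mathbb Ee^{\gamma t_x}\le\gamma(CDh-c\mu f^2). \tag{11}
$$
Both cases use the identity $f(\lambda-s/2)=f(\lambda-\mu)-sf^2/2$.

**States with $s>\tau$.** Write $t_x=t(N_x)$. The Poisson identity $\mathbb E[N_xw(N_x-1)]=\lambda\mathbb Ew(N_x)$ and (10) give
$$
\mathbb Et_x=W\{f(\lambda-\mu)-sf^2/2\},\qquad W\asymp\min\Big\{\frac\lambda s,\frac1{us}\Big\},\qquad1\le\frac1{us}\le D .
$$
We have $t(0)=0$, $|t(1)|\le|f|$, and
$$
|t(l+1)-t(l)|\le G:=C|f|e^k/\min\{s,1\}.
$$
For $s<1$, this follows from $1\le u\le k$ and the bound on $|1-w_u|$. For $s\ge1$, it follows from $u=1/s$ and $lu(1-u)^{l-1}\le1$. We take $c_0$ small enough that $\gamma G\le1$.

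We claim that
$$
\log\mathbb Ee^{\gamma t_x}\le\gamma\mathbb Et_x+C\gamma^2V,\qquad V=\lambda\big(f^2+G^2\min\{\lambda,1\}\big).
$$
For $\lambda\le1$, use $e^y\le1+y+y^2e^{|y|}$ and $|t(l)|\le Gl$, and sum the Poisson series with the term $l=1$ treated separately. For $\lambda>1$, symmetrization with an independent copy $N_x'$ gives
$$
\mathbb Ee^{\gamma(t_x-\mathbb Et_x)}\le\mathbb E\cosh\{\gamma G(N_x-N_x')\}=\exp\{2\lambda(\cosh\gamma G-1)\},
$$
which proves the claim.

Suppose $\mu/4\le\lambda\le4\mu$. Then $W\asymp\mu/s$ and $|\lambda-\mu|\le3\sqrt{\mu h}$, so $\mathbb Et_x\le Ch-c\mu f^2$. Since $\lambda\le4s$, we also have $V\le C\mu f^2e^{2k}/\tau$, and so $\gamma V\le Cc_0\mu f^2$. This proves (11) for small $c_0$.

Otherwise $h\ge\max\{\lambda,\mu\}/4$. Then $\mathbb Et_x\le CDh$ and $\mu f^2\le4h$. Also $\gamma V\le Che^{-k}/\tau\le CDh$. Again (11) follows.

**States with $s\le\tau$, when $T\ge M$.** Here $\bar\rho=\rho$. The Poisson and Bernoulli moment generating functions give
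$$
\log\mathbb Ee^{\gamma t_x}\le\gamma\{f(\lambda-\mu)-sf^2/2\}+\gamma^2f^2\{\lambda+s^2/(4\rho)\}.
$$
Use $|\lambda-\mu|\le h+2\sqrt{sh}$, $\lambda\le2s+2h$, $\gamma\le c_0$ and $\gamma s/\rho\le c_0$. The right side is then at most $\gamma(Ch-sf^2/8)$, which proves (11).

**Summation.** If $T<M$, the states with $s\le\tau$ contribute at most $K\tau=M\tau/\bar\rho$ to $\langle\mu f^2\rangle$. Sum (11) over the other states and apply Markov's inequality. With probability at least $1-e^{-6M}$,
$$
\Psi_\varepsilon(\mu,\nu)+c\langle\mu f^2\rangle\le C\{D(n\varepsilon+1)+M/\gamma+M\tau/\bar\rho\}.
$$
Since $k\le\sqrt{1+n\varepsilon/M}$, we have $Me^{3k}=e^3M\sqrt{1+n\varepsilon/M}\le e^3A$. The right side is thus at most $C(n\varepsilon+A/\tau+M\tau/\bar\rho)$.

If $\tau<1$, the last two terms both equal $\sqrt{AM/\bar\rho}$. If $\tau=1$, both are at most $A\le M+n\varepsilon\le\Gamma(\varepsilon)$. Finally, $\mu f^2\asymp\Delta(\mu,\nu)$ by (1). ∎

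## Appendix C: Proof of the lower bound in Theorem 3

**The models.** Put $J=\lfloor M\rfloor-1$, so that $M/3\le J\le K-1$. We use parameters $\theta\in\{1,2\}^J$ and fill the rest of $\Theta$ with repetitions. A fixed state $x_0$ has $q_\theta(x_0)=100n$. Every other state is either null, with $q_\theta=0$, or has a type $j\le J$, with $q_\theta=\theta_j\sigma$. The number $\sigma>0$ is chosen below, and $K_j$ denotes the number of states of type $j$.

We only use pairs with $Z_\theta\le200n$. After dividing the model by $100n$, they meet the condition on $\log Z_\theta$. For such pairs,
$$
L(\bar q_\theta,q_{\theta'})\ge\frac{c\sigma}n\sum_jK_j\,1\{\theta_j\ne\theta_j'\}. \tag{12}
$$
To see this, consider $\langle\Delta(q_\theta,e^aq_{\theta'})\rangle$. If $e^a\notin[3/4,4/3]$, the state $x_0$ contributes at least $cn\ge c\sigma\sum_jK_j$. Otherwise, each state of a type with $\theta_j\ne\theta_j'$ contributes at least $c\sigma$.

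**Two standard bounds.** For $\varepsilon>0$, take a single non-null state besides $x_0$, and $\sigma=25n\varepsilon$. The two resulting distributions are within total variation $\varepsilon/2$, so they have a common $\varepsilon$-contamination. By (12), $R\ge c\varepsilon$.

Next take one state of each type, and $\sigma=\min\{1,n/J\}$. Changing one coordinate of $\theta$ changes $\bar q_\theta$ by squared Hellinger distance at most $0.01/n$. Assouad's lemma and (12) give $R\ge c\min\{1,M/n\}$.

It remains to prove $R\ge c\min\{1,\sqrt{AM/\bar\rho}/n\}$. Put $\tau_*=\sqrt{A\bar\rho/M}$. Fix a small absolute constant $\eta$, and then a much smaller constant $c_1$. If $k\tau_*\ge c_1$, then
$$
\sqrt{AM/\bar\rho}=A/\tau_*\le kA/c_1\le C(M+n\varepsilon),
$$
and the two standard bounds suffice.

Assume now that $k\tau_*<c_1$, and put
$$
S=\eta/\bar\rho,\qquad\sigma=\min\{\tau_*,n/(JS)\}.
$$
Since $\bar\rho\le\tau_*^2$, the number $S\ge\eta/c_1^2$ is large. Moreover,
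$$
S\sigma^2\le\eta A/M,\qquad c\min\{n,\sqrt{AM/\bar\rho}\}\le JS\sigma\le n. \tag{13}
$$

**Outliers that conceal the parameter.** We construct measures $\xi_i$ on $[i\sigma,\infty)$, for $i=1,2$, with total masses in $[S/2,2S]$, such that
$$
\int(u-i\sigma)\,d\xi_i\le C\eta\,\frac{n\varepsilon}M,\qquad\sum_{l\ge1}\Big|\int\frac{e^{-u}u^l}{l!}\,d(\xi_1-\xi_2)\Big|\le C\eta. \tag{14}
$$
Here and below, $C$ does not depend on $\eta$. Expanding $e^{-u}$ bounds the sum in (14) by
$$
\sum_{r\ge1}\frac{2^r}{r!}\Big|\int u^r\,d(\xi_1-\xi_2)\Big|. \tag{15}
$$

If $n\varepsilon<M$, take $\xi_i=(S/i)\delta_{i\sigma}$, where $\delta_u$ is a point mass. The first moments agree, so (15) is at most $CS\sigma^2\le C\eta$.

If $n\varepsilon\ge M$, put $k'=\lceil k\rceil$. Markov's inequality for polynomials states that $\|P'\|_\infty\le2(\deg P)^2\|P\|_\infty/|E|$ on an interval $E$. For $\deg P\le12k'$ and $E=[\sigma,k']$, it gives $\|P'\|_\infty\le576k'\|P\|_\infty$. Since $k'\sigma\le2c_1$ is small, it follows that $\sup_E|P|\le2\sup_{[2\sigma,k']}|P|$, and hence
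$$
|P(2\sigma)-P(\sigma)|\le1152\,k'\sigma\sup_{[2\sigma,k']}|P|.
$$
By the Hahn–Banach and Riesz theorems, there are positive measures $\chi_1,\chi_2$ on $[2\sigma,k']$, each of mass at most $1152k'\sigma\le1$, such that $\delta_\sigma+\chi_1$ and $\delta_{2\sigma}+\chi_2$ have the same moments of orders $0,\dots,12k'$. Put
$$
\xi_i(du)=S\sigma\,u^{-1}(\delta_{i\sigma}+\chi_i)(du).
$$
The total masses lie in $[S/2,2S]$. The first integral in (14) is at most $CS\sigma^2k\le C\eta kA/M$, and $kA\le3n\varepsilon$.

The terms of (15) with $r\le12k'$ vanish. For larger $r$ we have $\int u^rd\xi_i\le CS\sigma^2(k')^r$ and $(2k')^r/r!\le2^{-r}$. Since $A/M\le e^{6k}$, the sum (15) is at most $C\eta e^{6k}2^{-12k}\le C\eta$. This proves (14).

**The prior.** Draw $\theta$ uniformly from $\{1,2\}^J$. Independently for each $x\ne x_0$, choose type $j$ and an intensity $u_x\in du$ with probability $\xi_{\theta_j}(du)/(K-1)$. Otherwise let $x$ be null, with $u_x=0$. The probability of a non-null type is at most $2JS/(K-1)\le4\eta\le1/2$.

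Put $u_{x_0}=100n$, and draw independent counts $N_x\sim\mathrm{Poi}(u_x)$. As in Appendix A, give the estimator $n$ of these points in random order. If there are too few, let $\hat\theta$ be a fixed parameter.

We always have $u\ge q_\theta$. Consider the event
$$
\mathcal G=\Big\{\langle u-q_\theta\rangle\le n\varepsilon,\quad Z_\theta\le200n,\quad\sum_xN_x\ge n\Big\}.
$$
By (13), (14), and the inequalities of Markov and Chebyshev, $\Pr(\mathcal G)\ge0.9$ for small $\eta$. On this event the estimator receives an independent sample from $u/\langle u\rangle$, which is an $\varepsilon$-contamination of $\bar q_\theta$.

**A coupling.** Let $\theta,\theta'$ differ only in coordinate $j$. Independently at each state, couple the outcomes (type, count) under $\theta$ and $\theta'$ maximally. The outcomes at a given state differ with probability at most $2S/(K-1)$. By (14), the probability that they differ and one of the counts is positive is at most $C\eta/(K-1)$. Thus, with probability at least $1-C\eta$, all counts agree, and so do the types of all states with positive count.

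Run the estimator in both experiments with the same randomness. On the event just described, the outputs agree unless the first run evaluates a state with zero count at which the outcomes differ. Given the history of the first run, a new state with zero count has this property with probability at most $4S/(K-1)$. This is because the states are independent and a zero count has probability at least $1/2$.

The probability of ever evaluating such a state is therefore at most $4ST/(K-1)\le8\eta$. Averaging over $\theta$ gives $\Pr(\hat\theta_j\ne\theta_j)\ge1/2-C\eta$.

Finally, given $\theta$, the number $K_j$ is binomial with mean at least $S/2$. So $K_j\ge S/4$ with probability at least $0.99$. For each $j$, the events $\mathcal G$, $\{\hat\theta_j\ne\theta_j\}$ and $\{K_j\ge S/4\}$ then hold together with probability at least $1/4$. By (12) and (13),
$$
R\ge\frac{cJS\sigma}n\ge c\min\Big\{1,\frac1n\sqrt{AM/\bar\rho}\Big\}.\qquad∎
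$$
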